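# DynCode: Maintaining Complete Invariants of Planar Graphs in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar graphs admit complete invariants that are efficient to compute, and architectures such as PlanE learn such invariants by following the classical isomorphism algorithms. Graphs are, however, often processed in long sequences whose members differ by a single edit, and these methods spend at least linear time on each member. The goal of this work is to break this barrier. We introduce DynCode, a randomized $O(\log n)$-bit invariant of labeled planar graphs on $n$ nodes, which separates any two non-isomorphic graphs with high probability. We prove that it can be maintained under edge insertions, edge deletions and label changes in amortized time $n^{22/23+o(1)}$ per edit. The algorithm is Monte Carlo, and the guarantee holds for any fixed sequence of polynomially many edits that keeps the graph planar. No embedding is given, and nothing is assumed about degrees, connectivity or symmetry. To our knowledge, this is the first sublinear-time algorithm for fully dynamic planar graph isomorphism.

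## 1 Introduction

A graph invariant is *complete* on a class if it separates all non-isomorphic graphs in that class. Standard graph neural networks are not complete on planar graphs. Dimitrov et al. [1] overcame this with PlanE, which aligns its encoders with a classical planar isomorphism algorithm [2, 3] and takes linear time per layer after preprocessing.

Linear time is optimal for one graph, but graphs often arrive in families. Generative models and search procedures build a graph one edit at a time, and need to recognize graphs they have already met. Subgraph architectures [4] represent a graph through its node-deleted or edge-deleted subgraphs. This raises a basic question: *can a complete invariant of a planar graph be updated without reading the whole graph again?*

Each stage of the classical pipeline suggests that it cannot. One edge can merge linearly many triconnected components. One edge can reroute the entire canonical walk of a component. Finally, a nearly symmetric component has linearly many plausible starting points for this walk, and one edit can change which of them is canonical.

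We show that the answer is nevertheless positive. Our contributions are as follows:

- We define DynCode, a randomized invariant built on the same decompositions as PlanE (Section 4). It depends only on the isomorphism type of the graph and on a random seed, not on the history of edits.
- We prove that DynCode is complete with high probability, and that it can be maintained in amortized time $n^{22/23+o(1)}$ per planarity-preserving edit (Section 5). This yields sublinear isomorphism and orbit queries, and a subquadratic classification of all node-deleted subgraphs.

All proofs are in the appendix.

## 2 A primer on decompositions, maps, and fingerprints

**Graphs.** Input graphs are simple and undirected, on a fixed set of $n$ nodes. Nodes and edges carry labels of $O(\log n)$ bits, which isomorphisms must preserve. We use the word RAM, and $\tilde O$ hides powers of $\log n$.

**Components.** The *block tree* of a connected graph has a vertex for every node and for every block (biconnected component or bridge), joined by incidence. The *SPQR tree* of a biconnected graph is its unique decomposition into *skeletons*, glued along virtual edges [5, 6]. A skeleton is a cycle, a bond of parallel edges, or a triconnected graph. No two cycles and no two bonds are adjacent. The ends of a virtual edge are its *poles*.

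**Weighted trees.** In both trees, the *weight* of a subtree is the number of graph edges it represents. A *centroid* is a vertex all of whose branches have at most half the total weight. There are at most three centroids. In a rooted tree, a child is *heavy* if its subtree has more than half the weight of its parent's subtree, and *light* otherwise. Links to heavy children form *heavy paths* [7].

**Maps.** A *map* is a connected graph embedded in the oriented sphere. Its *darts* are its directed edges. The permutation $\sigma$ sends a dart to the next dart around its tail, and $\alpha$ reverses it. The *dart graph* joins each dart $x$ to $x\sigma$, $x\alpha$ and $x\sigma^{-1}$, through three *ports* taken in this order. It is a cubic plane multigraph, and every word of ports permutes the darts. A triconnected planar graph has one embedding up to reflection.

**Fingerprints.** Fix a prime $p$ of sufficiently large polynomial size. The *seed* consists of a uniform $X\in\mathbb F_p$ and a uniformly random function $H$ into $\mathbb F_p$, sampled lazily and stored in a search tree. As in [8], strings and multisets are fingerprinted by polynomials:
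$$\langle a_1\cdots a_m\rangle=H\Big(0,m,\sum_i a_iX^i\Big),\qquad \langle\{\!\!\{a_1,\dots,a_m\}\!\!\}\rangle=H\Big(1,m,\prod_i(X-a_i)\Big).$$
Tuples are flattened, objects of different kinds carry different tags, and field elements are compared as integers. The polynomial values compose in constant time under concatenation and union.

## 3 Related work

Weinberg [9] gave a canonical code for triconnected planar graphs. Hopcroft and Tarjan [2] and Hopcroft and Wong [10] brought planar isomorphism testing to near-linear and then linear time, and Kawarabayashi et al. [11] treated maps on any fixed surface. PlanE [1] follows the algorithm of Kukluk et al. [3]. All these algorithms are static.

The closest work on our problem is in dynamic descriptive complexity. Extending Mehta's work on the triconnected case [12], Datta et al. [13] recently proved that planar isomorphism is in DynFO. This gives constant parallel time per update with polynomially many processors, but no sublinear bound on the work. Sublinear sequential bounds are known for related tasks, including string equality [14], and planarity and low connectivity [15, 16].

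We use several existing ideas. Summarizing pieces of a planar graph by small substitutes is due to separator-based sparsification [15]. Aggregating values along precomputed bisectors of planar Voronoi diagrams is due to Cabello [17], and was developed in [18, 19]. Our construction of these diagrams uses Clarkson's sampling technique [20]. The principle that agreement of neighborhoods forces global symmetry goes back to the local theorem for crystals [21] and, for planar maps, to [2]. The new ingredients are a canonical choice of few anchors by bounded exploration, and a complete code that can be assembled from Voronoi diagrams of arbitrary, non-canonical pieces.

## 4 DynCode: A complete invariant that can be maintained

Let $t=\lceil n^{1/23}\rceil$, and let $c_0$ be the absolute constant in (T1) of Appendix A. Set
$$R=14t(\lfloor\log_2t\rfloor+1)+1,\qquad T=\lceil 9c_0^2R^2t\rceil=\tilde O(t^3).$$
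The *exploration* of a map from a dart is breadth-first search in the dart graph, in port order. Its $i$-th symbol consists of the labels of the $i$-th dart and its tail, and the search indices of its three neighbors.

**ForestHash.** Let $M$ be a map with node and dart labels, and let $L$ be a nonempty set of darts, called *anchors*. Every other dart chooses as its parent the neighbor at its first port that leads closer to $L$. This gives one tree per anchor.

The *tour* of a tree lists all ports of its darts in depth-first order. At each dart it follows the cyclic port order and ends with the parent port. At the root it starts with $\sigma$. For each port we write its name, the labels of its dart and of the dart's tail, and its *kind*:

- *down* or *up*, for a tree edge;
- *open* or *close*, for the earlier or later end of any other edge within the tree;
- *star*, for an edge to another tree.

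A *band* is a maximal sequence of consecutive stars of one tour that is matched, in reverse order, to consecutive stars of another. The trees and bands form a map. We label each of its darts by the fingerprint of its tour, the index of its first star and the band length. Then $\mathrm{ForestHash}(M,L)$ is the fingerprint of a canonical code of this map (Appendix A.1). If $|L|=1$, it is the fingerprint of the tour.

**TriHash.** Consider an embedding $M$ of a labeled cycle or triconnected skeleton, with $N$ darts. If $N\le T$, all darts are anchors. Otherwise we start with the set $C$ of all darts and explore from each for $T$ steps. These explorations print a blank in place of the label of any node of degree above $6t$.

Whenever the darts of $C$ disagree on a symbol, we keep those with the least symbol if they form at most half of $C$. If they form more, we keep those with the second least symbol. There are two outcomes:

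1. As soon as $|C|\le N/t$, we stop and return $\mathrm{ForestHash}(M,C)$.
2. If this never happens, we return $\min_{x\in C}\mathrm{ForestHash}(M,\{x\})$.

TriHash is the smaller of the results for the two embeddings.

**BiHash.** Root the SPQR tree of a labeled block at a centroid. A skeleton has a *letter* for each choice of directions of its parent edge and its heavy edge, where these exist. To obtain the letter:

- mark these two directed edges, and blank the labels of the parent's poles;
- label the darts of real edges by their edge labels;
- label the darts of light virtual edges by the values of the children in those directions.

For a cycle or a triconnected skeleton, the letter is TriHash. For a bond, it fingerprints the multiset of unmarked edges, directed like the parent edge, together with the relative direction of the heavy edge. A root bond also records its pole labels and takes the smaller result over its two directions. A bridge is treated as a root bond.

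The *value* of a light child, for a given direction of its parent edge, is the fingerprint of the lexicographically least string of letters along its heavy path. The minimum is over all directions of the other edges of that path. BiHash is the least root letter over all centroids.

**CutHash.** Root the block tree at a centroid. The letter of a node fingerprints its label and the multiset of values of its light children. The letter of a block is its BiHash, where its parent and its heavy child have two reserved labels and its other nodes are labeled by their values. Values are again fingerprints of the letters along heavy paths, and CutHash is the least root letter. Finally,
$$z(G)=\big\langle\{\!\!\{\mathrm{CutHash}(G')\mid G'\text{ is a connected component of }G\}\!\!\}\big\rangle .$$

## 5 Expressive power and efficiency of DynCode

Our main result states that completeness does not require recomputation.

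**Theorem 5.1.** *Fix a constant $c$. Consider any sequence of at most $n^c$ edge insertions, edge deletions and label changes that is chosen independently of the algorithm's randomness and keeps an $n$-node graph planar. There is a Monte Carlo algorithm that reports $z(G)$ after every edit, in amortized time $n^{22/23+o(1)}$ per edit. With probability at least $1-n^{-c}$, two reported values are equal if and only if the corresponding graphs are isomorphic. Initialization takes time $\tilde O(n)$ for an edgeless graph and $\tilde O(n^{29/23})$ in general.*

The theorem rests on four lemmas. The first is about expressive power.

**Lemma 5.2.** *For every seed, $z$ is a graph invariant. For two fixed non-isomorphic planar graphs, the values of $z$ agree with probability at most $n^{O(1)}/p$.*

The next two evaluate TriHash without reading the skeleton. Suppose that some nodes of an embedded skeleton are *explicit*. A *core* is a component of the remaining nodes, and a *fragment* is a core with its incident edges. At each explicit node, the edges of a fragment are divided into *fans*, which are intervals of the rotation.

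A fragment is preprocessed in isolation, for both of its orientations. This uses its rotations, fans, dart labels and core labels, but not the labels of explicit nodes. An *assembled skeleton of size $e$* consists of preprocessed fragments and $e$ explicit nodes, fans and edges between explicit nodes, together with their labels and rotations.

**Lemma 5.3.** *Fragments can be preprocessed in time $\tilde O(t^3)$ per dart so that the following holds. Given an assembled skeleton of size $e$ with $N>T$ darts, we can decide the outcome of TriHash in time $\tilde O(N/t+et^7)$. In outcome 1 we also list $C$. In outcome 2 we list $O(\log n)$ darts of $C$, one of which attains the minimum with high probability.*

Intuitively, a frequent neighborhood in a planar graph cannot grow quickly. Hence $T$ steps see far enough to find either a rare neighborhood or a true symmetry.

**Lemma 5.4.** *Fragments can be preprocessed in time $\tilde O(t^6)$ per dart so that the following holds. Given an assembled skeleton of size $e$ with $N$ darts and any anchor set $L$, ForestHash can be computed, with high probability, in time $n^{o(1)}(N/t+|L|+et^3)$.*

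The last lemma produces assembled skeletons from an arbitrary partition of the edges into *pieces*. Each piece has a set of *terminals*, which includes all nodes that it shares with other pieces.

**Lemma 5.5.** *A piece can be preprocessed in isolation, without the labels of its terminals, in time $\tilde O(t^6)$ per edge. If a planar graph is a union of such pieces, whose numbers of terminals sum to $B$, then CutHash of any component can be computed, with high probability, in time $n^{o(1)}(n/t+Bt^7)$.*

**Corollary 5.6.** *In the setting of Theorem 5.1, and in the same amortized time, we can test whether two components are isomorphic and whether an automorphism maps one given node to another. Moreover, all subgraphs obtained from a planar graph by deleting one node or one edge can be sorted into isomorphism classes, with high probability, in total time $n^{45/23+o(1)}$.*

## 6 Limitations, discussion, and outlook

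Our result is asymptotic. The exponent is close to one, and we do not expect the algorithm to be practical in this form. We prove no polynomial lower bound, and leave open whether polylogarithmic update time is possible. The table for $H$ grows with the number of operations.

DynCode is a discrete fingerprint, not a trained model. It shows that completeness is itself no obstacle to sublinear updates. Whether a trainable encoder with continuous features can have both properties is a natural next question.

## A Proofs of the statements

### A.1 Tools

Block trees, SPQR trees and planar embeddings can be computed in linear time. We also use the following results.

**(T1)** [22] There is a constant $c_0\ge1$ with the following property. A planar graph with $N$ vertices and nonnegative vertex costs has, for every $0<\varepsilon<1$, a set of cost at most $c_0(\sum_v\mathrm{cost}(v)^2/\varepsilon)^{1/2}$ whose removal leaves components with at most $\varepsilon N$ vertices.

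**(T2)** [23] A triangulated plane graph with $N$ vertices can be divided in linear time into $O(1+N/\rho)$ regions of size $O(\rho)$. Each region has $O(\sqrt\rho)$ boundary vertices, which lie on $O(1)$ of its faces. For other plane graphs we first add dummy edges of prohibitive length.

**(T3)** [24, 25] Each such region can be preprocessed in near-linear time so that the following holds. In any union of regions and $m$ further edges, attached at boundary vertices, single-source distances to all boundary vertices and ends of the further edges take time $\tilde O(m+\text{total boundary size})$.

**Lemma A.1.** *Partition a connected plane graph into $k$ connected sets. Walk around a spanning tree of each set, and list the other sets reached by the outgoing edges. These lists change value $O(k)$ times in total.*

*Proof.* Contract the trees and delete loops. For $k\ge2$, Euler's formula gives $\sum_f(|f|-2)=2k-4$. Each change is a corner of a face of length at least three, and there are at most $6k$ such corners. ∎

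A *congruence* of a map is a partition of the darts whose classes are permuted by $\sigma$ and $\alpha$. For $\pi\in\{\sigma,\alpha,\sigma\alpha\}$, each $\pi$-cycle of darts lies over a $\pi$-cycle of classes. Its *winding* is the ratio of their lengths.

**Lemma A.2.** *Suppose that over each cycle of classes the windings are all equal or all at least seven. Then the automorphisms that fix every class are transitive on each class. Moreover, at most two cycles have winding at least seven.*

*Proof.* The congruence defines a branched covering of some degree $d$ from the sphere to an oriented surface, which is therefore a sphere. If no winding exceeds six, then the windings over each point are equal. The covering is then the universal cover of an orbifold, so it is regular.

Otherwise, let $n_q$ be the number of preimages of a branch point $q$. The Riemann–Hurwitz formula gives $\sum_q(1-n_q/d)=2-2/d<2$. One term is at least $6/7$. Every other term is at least $1/2$, and at least $2/3$ unless all its windings are two. As $6/7+1/2+2/3>2$, two cases remain.

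If there are at most two branch points, the monodromy is cyclic. The covering is then regular, and each branch point has one preimage.

Otherwise there are three branch points, and the monodromy is generated by two involutions without fixed points. They form a single alternating cycle. Hence the covering is regular, and their product has two cycles. ∎

**The canonical code in ForestHash.** Color the darts of the map of bands by label, degree and face length. Run canonical color refinement [26] with respect to $\sigma$ and $\alpha$. By Lemma A.2, the resulting classes are orbits, as in [2]. The full exploration from any dart of the first class is therefore a canonical code, and it takes near-linear time.

### A.2 Proof of Lemma 5.2

Every choice in Section 4 is determined by the labeled graph and the seed, or is resolved by a minimum over all options. So $z$ is an invariant.

Suppose that distinct objects fingerprinted for the two graphs receive distinct values. A tour determines its labeled tree. By planarity, its open and close ports match like parentheses, and the bands match the stars. Thus ForestHash determines the labeled map, whatever the anchors are, and TriHash determines the skeleton. By induction, the letters along a heavy path determine its skeletons, their light subtrees, and the directions in which they are glued. Each node label is recorded in the topmost skeleton containing the node. So BiHash determines the block. The same induction on the block tree shows that $z$ determines the graph.

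To bound collisions, consider an ideal evaluation in which every new string or multiset receives a fresh uniform value. It involves $n^{O(1)}$ objects of length $n^{O(1)}$, all independent of $X$. The real evaluation can be coupled to agree with it unless two distinct objects give the same argument to $H$. This has probability $n^{O(1)}/p$, since distinct polynomials agree at few points. The same bound holds for a coincidence between two fresh values. ∎

### A.3 Proof of Lemma 5.3

We first show that outcome 2 forces symmetry. Assume that $|C|>N/t$ after $T$ steps. The darts of $C$ share their explorations. So there are words $u_1,\dots,u_T$, describing shortest paths, such that the $i$-th dart explored from any $x\in C$ is $xu_i$.

**Claim 1.** *Some $u_i$ has length at least $R$.*

Suppose not. Let $\mathrm{cost}(y)$ be $1/T$ times the number of pairs $(x,i)$, with $x\in C$, for which the path $u_i$ from $x$ visits $y$. Words act as permutations, so $\mathrm{cost}(y)\le R$. The total cost is at most $R|C|$, and hence $\sum_y\mathrm{cost}(y)^2\le R^2|C|$.

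Apply (T1) with $\varepsilon=T/(2N)$. For each $x$, at least half of its $T$ paths meet the separator, because their endpoints are distinct. Therefore
$$|C|/2\le c_0R\sqrt{2N|C|/T}.$$
This gives $T\le8c_0^2R^2t$, a contradiction.

**Claim 2.** *Under the label-preserving automorphisms of the map, $C$ is one orbit, or two orbits of equal size.*

Each disagreement at least halves $C$, so there are at most $\lfloor\log_2t\rfloor$ of them. By Claim 1, there is a $j\ge0$ such that none occurs while the darts at distances $j+1,\dots,j+14t$ are processed. Let $C'\supseteq C$ be the candidate set during this period.

Membership in $C'$ is determined by the exploration through distance $j$. So for $x\in C'$ and words $u,v$ of length at most $14t$, the following do not depend on $x$: whether $xu\in C'$, whether $xu=xv$, and the printed labels of $xu$.

It follows that the sets $C'u$ with $|u|\le t$ are pairwise equal or disjoint. There are fewer than $t$ of them. As the bound on $|u|$ increases, their number grows until the family is closed under the ports. So these sets form a congruence, and the printed labels are constant on its classes.

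A cycle of classes has length below $t$. Whether a winding equals a given $k\le6$ is therefore decided by words of length at most $13t$. So Lemma A.2 applies, and gives a group that is transitive on $C'$ and preserves all printed labels. In particular, $C'=C$.

A node with a blanked label has degree above $6t$, hence winding at least seven. There are at most two such nodes. A subgroup of index at most two fixes them, and thus preserves all labels. This proves the claim.

By Claim 2, in outcome 2 a uniform sample of $O(\log n)$ darts from $C$ contains a minimizer with high probability.

**Implementation.** Call a dart *exposed* if it lies on an edge between explicit nodes, is first or last in a fan, or belongs to a fan with at most $6t$ darts. There are $O(et)$ exposed darts. For every other dart, its fragment knows its three neighbors and its printed labels. Indeed, an explicit node with a larger fan is blanked.

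During preprocessing, record the exploration from each dart for $T$ steps, stopping before the first exposed dart is processed. Store the records of each fragment in a trie, with sorted children and with counts and lists of the darts at each trie node. This costs $\tilde O(T)$ per dart.

At query time, represent $C$ by one trie node per fragment and a list of individual candidates. The exposed darts are individual from the start. Any other candidate becomes individual when its record stops, and we then run its exploration directly.

At step $i$, all candidates use the same word $u_i$. So at most $O(et)$ of them reach an exposed dart at that step. There are thus $O(etT)$ individual candidates overall, and they cost $\tilde O(etT^2)=\tilde O(et^7)$. The selection rule needs only the two least children of each trie node and their counts. Listing $C$ in outcome 1 costs $\tilde O(N/t)$, and the counts allow uniform sampling in outcome 2. ∎

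### A.4 Proof of Lemma 5.4

**Cells.** Let $\rho=t^2$, and divide the dart graph of each fragment by (T2). A *cell* is a component of the non-boundary darts of a region.

We *dissolve* a region if it contains an exposed dart, or a cell whose darts have three different explicit tails. The darts of one node lie on a face of the dart graph, so the incidence graph of cells and explicit nodes is planar. Hence the number of such cells is linear in the number of fans.

Call a dart *loose* if it is not in a cell of an undissolved region. There are $O(N/t+et^3)$ loose darts, and we handle them individually.

**Territories.** Fix a cell. Attach a leaf, called a *stub*, at every port leaving it, and call the resulting plane graph $Q$. A *site* is any vertex $s$ of $Q$ with an integer weight $\omega(s)$. Its *key* at a vertex $v$ is
$$\big(\omega(s)+d_Q(v,s),\ w(v,s)\big),$$
where $w(v,s)$ is the lexicographically least port word of a shortest path from $v$ to $s$. Distinct sites have distinct keys. Given a set of sites, the *owner* of $v$ is the site with the least key, and the *territory* of a site is the set it owns.

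The paths $w(\cdot,s)$ form a spanning tree $F_s$ of $Q$. If $s$ beats $s'$ at $v$, then it also does so at the parent of $v$ in $F_s$. Otherwise, prepending one port would give $s'$ a better key at $v$. So each territory is empty or a rooted subtree of $F_s$, and its tour is a subsequence of the tour of $F_s$.

Suppose the sites are the anchors in the cell, with weight zero, and the stubs, each weighted by the distance from $L$ of the dart it stands for. Then the least key at $v$ describes the true parent path of $v$, up to an anchor or a stub. So these territories are exactly the parts of the forest within the cell.

**Sectors.** A *sector* $(s,s',I)$ consists of two sites and an interval $I$ of the tour of $F_s$. Its ports are those in $I$ at vertices where $s$ beats $s'$, or all ports in $I$ if $s=s'$. A third site *conflicts* with the sector if it beats both $s$ and $s'$ at either end of one of these ports. The sector is *clean* for a set of sites if none of them conflicts with it.

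Call a port *foreign* if its ends have different owners. Cut the tour of the territory of $s$ whenever the owner reached by its foreign ports changes. We claim that a stretch whose foreign ports lead to $s'$ is a clean sector $(s,s',I)$, where $s'=s$ if there are no foreign ports.

To see this, note that every subtree of $F_s$ skipped within the stretch hangs from a foreign port of the stretch. So $s'$ beats $s$ at its root, and hence on all of it. The ports of the sector are therefore exactly those of the stretch, and their ends are owned by $s$ or $s'$. By Lemma A.1, $k$ sites give $O(k)$ such sectors.

Whether $s$ beats $s'$ at $v$ is a comparison of $\omega(s)-\omega(s')$ with a precomputed threshold. For every triple of vertices of $Q$, store all ports in an orthogonal range searching structure. The coordinates are the tour position and the thresholds of the three pairs at both ends of the port. This costs $\tilde O(\rho^3)=\tilde O(t^6)$ per dart.

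For any weights, we can now test a conflict in polylogarithmic time. In the same time we can find the first or last port in an interval whose ends have prescribed winners among three sites.

**Claim 3.** *The sectors of $k$ sites can be computed, with high probability, in time $kn^{o(1)}$.*

First, the sectors of one site $s$ against $q$ competitors can be computed in time $\tilde O(q)$. Split the competitors into two halves, recurse, and overlay the two lists of intervals. On the intersection of $(s,s_1,I_1)$ and $(s,s_2,I_2)$, only $s,s_1,s_2$ matter. Range queries then find the surviving ports and each change of foreign owner.

Second, it suffices to take as competitors any superset of the sites whose territories are adjacent to that of $s$. We find such supersets by sampling. Let $m=\lceil2^{\sqrt{\log n}}\rceil$. If $k\le m$, report all pairs. Otherwise, sample $m$ sites and compute their $O(m)$ sectors. For each sector, list its two sites and all sites conflicting with it, and recurse on this list. The work outside the recursion is $\tilde O(km)$.

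To see that every adjacent pair is reported, consider a port between two territories. It belongs to a sector of the sample. The true owners of both its ends are on the list of that sector, and they remain its owners within that list.

There are $O(\rho^4)$ possible sectors. By a union bound, every sector that is clean for the sample has $O((k/m)\log n)$ conflicts, with high probability. So the recursion has depth $O(\sqrt{\log n})$, and the total size grows by a factor $O(\log n)$ per level. The claim follows.

**Distances.** In each cell, apply Claim 3 to its anchors alone. Range reporting in the resulting sectors gives the distance, within the cell, from these anchors to each stub. Join a new source to the corresponding loose darts by edges of these lengths, and to the loose anchors by edges of length zero. Then (T3) gives the distance from $L$ of every loose dart.

Now apply Claim 3 to the anchors and stubs of each cell. This describes the forest within the cells. It also gives the distances of all neighbors of loose darts, and so the parents of loose darts.

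**Tours.** Cut the sectors so that each port at or towards a stub forms an interval of its own.

For two sites $s,s'$ taken alone, the two territories are connected and partition $Q$. The edges between them therefore form a cycle of the dual graph, and occur in opposite cyclic orders in the two tours. Each interval of $s$ against $s'$, or of $s'$ against $s$, covers a range of this cycle. Cut the intervals on each side at the endpoints of the ranges on the other side. The number of intervals remains linear. The foreign ports of each interval are now matched, in reverse order, to those of a single other interval.

A depth-first traversal of the loose darts and territories arranges these intervals into the tours of the forest. We then know which matched intervals lie in the same tree, and in which order. So all foreign ports of an interval have the same, known kind. Merging consecutive matched intervals of stars gives the bands.

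It remains to fingerprint an interval. For a fixed ordered pair $(s,s')$, the set where $s$ beats $s'$ grows as $\omega(s)-\omega(s')$ decreases. Each added vertex changes $O(1)$ symbols of its tour. We store all versions in a persistent balanced tree, in time $\tilde O(\rho)$ per pair. This tree supports ranks of foreign ports, and lengths and polynomial values of intervals. The polynomial values are stored as affine functions of three unknowns: the kind of the foreign ports, and the labels of the at most two explicit tails in the cell.

Each interval is therefore fingerprinted in polylogarithmic time. There are $O(N/t+|L|+et^3)$ intervals and at most as many bands, so the canonical code of the map of bands also fits in the time bound. ∎

### A.5 Proof of Lemma 5.5

We describe each decomposition tree using three kinds of parts. *Active* vertices are represented individually. *Pendant subtrees* have less than half the total weight, and all their data is precomputed. *Chains* are precomputed paths whose vertices have exactly two neighbors outside pendant subtrees.

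#### Evaluating a compressed tree

The least string of letters along a heavy path can be found greedily from the top. The only state is the set of directions of the current edge that are consistent with the least prefix. So a segment of the path is described by a table on three states, giving a length, a polynomial value and an exit state. These tables compose. In a block tree, no state is needed.

For a pendant subtree, we precompute its values and the table of its top heavy path. For a chain, we precompute the letters in both directions, assuming that the next vertex is the heavy child. We store their tables and weights in a balanced tree.

At query time, weight searches find the centroids. They also find the chain vertices whose next vertex is light. There are $O(\log n)$ of these per chain, since the weight doubles at each one. We make all these vertices active, and evaluate the tree bottom-up.

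Thus a tree with $b$ active vertices and chains costs $\tilde O(b)$ time, plus $O(1)$ letters for each of $O(b\log n)$ vertices. In the constructions below, every pendant child that could be heavy is kept explicit, so that it can be marked at query time.

#### The block tree

Components of a piece without terminals are evaluated during preprocessing. In the block tree of any other component, mark the terminals and the centroids, and take the smallest subtree containing the marks. Everything outside this subtree is pendant. It has less than half the weight because it contains no centroid.

Make the marked and branching vertices active. On each remaining path, also activate the heaviest block and the vertex carrying the heaviest node, where a node weighs as much as its pendant blocks and their subtrees. The nodes of the subtree adjacent to active blocks become active too. The remaining subpaths are the chains. Each is a series of blocks between two active nodes.

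For each block $D$ of the subtree, let $Z_D$ consist of its neighbors in the subtree and its heaviest other node. All remaining nodes of $D$ are light, and have precomputed values as labels. For each node of the subtree, store its heaviest pendant child, and the multiset polynomial of the others.

At query time, replace each active block by a biconnected graph on $Z_D$, using $O(1)$ extra nodes, and replace each chain by an edge. Compute the blocks of the resulting graph, which has size $O(B)$.

A chain whose edge is a bridge remains a chain of the true block tree. Any other chain lies in a larger block. There it is a path of virtual edges, one for each of its blocks, whose SPQR subtrees we precompute. These subtrees are pendant, because a block at least as heavy was activated on the same path and closing the cycle takes further edges.

It remains to compute BiHash of a true block $\beta$. This block is a union of such paths and of blocks $D$, each attached only at $Z_D$. Within $D$, only the labels of $Z_D$ are supplied at query time.

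#### Preprocessing a block

A block $D$ that is a single edge is kept explicitly. Otherwise, in the SPQR tree of $D$, mark the centroids and one skeleton containing each node of $Z_D$. Let $\mathcal T$ be the smallest subtree containing the marks.

Subtrees outside $\mathcal T$ contain nodes of $Z_D$ only as poles, whose labels are blanked. So they are pendant, and we regard each as one edge.

Activate the marked and branching skeletons. A node of $Z_D$ that occurs on a remaining path is a pole at one of its ends, and occupies a prefix or a suffix of it. Activating $O(1)$ further skeletons therefore leaves subpaths on which every occurring node of $Z_D$ is a pole of all incident edges of $\mathcal T$. On a subpath with at least two skeletons, there is at most one such node $x$, since bonds are not adjacent.

Activate three or four skeletons at each end of such a subpath, so that the rest neither starts nor ends with a cycle. The rest, if nonempty, is a chain. Declare *explicit* the nodes of $Z_D$, the poles of edges of $\mathcal T$ at active skeletons, and three nodes of each active skeleton that is not a bond.

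A chain divides $Z_D\setminus\{x\}$ into a left and a right set. It is *closed* in $\beta$ if a path avoiding $x$ and all edges of $D$ joins these sets. Otherwise it is *open*. We preprocess both cases.

*Open chains.* Every tree edge of the subpath is then a separation of $\beta$. By uniqueness of the SPQR tree, all skeletons of the subpath, except possibly the first and last, are skeletons of $\beta$. So the chain remains a chain. We precompute its letters, and also prepare each of its skeletons for possible activation.

*Closed chains.* Each cycle of the chain has two sides between its two edges of $\mathcal T$. Replace each side with at least two edges by one pendant edge. Likewise, replace the remaining edges of each bond by one edge. These new subtrees are pendant, since they lie on one side of the centroids.

Every remaining 2-cut of $D$ that contains a non-explicit node of the chain leaves exactly two components, the left and the right. The closing path joins them. Each node of $\beta$ outside $D$ has two disjoint paths to $Z_D$, and the cut meets $Z_D$ at most in $x$. So no non-explicit node of the reduced chain lies in a 2-cut of the reduced $\beta$.

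Now add two adjacent nodes to the reduced chain, one joined to its left poles and one to its right poles. By the same description of the cuts, this graph is triconnected. It is a minor of $\beta$. So its embedding determines the rotations at the non-explicit nodes of the chain, up to one reflection. If it is not planar, the chain is never closed.

*Cores and runs.* Remove the explicit nodes from the active triconnected skeletons and from the reduced closed chains. The resulting components are the cores. The paths between explicit nodes in active cycles, and the paths obtained from chains of blocks, are called *runs*. We make three further adjustments:

- In each core and each run, make the ends of a heaviest incident edge explicit, and split it accordingly.
- In each active bond, keep a heaviest edge outside $\mathcal T$ explicit. Combine the other such edges into one edge carrying their multiset polynomials.
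- Treat in the same way any bond at the top of a pendant edge whose ends are both explicit.

A core of an active triconnected skeleton meets no 2-cut of the reduced $D$. By the argument with two disjoint paths, it meets no 2-cut of the reduced $\beta$. Its rotations are again known up to reflection.

Each core has at least three explicit neighbors, so by planarity there are $O(|Z_D|)$ cores. Let the fans of a core be the maximal sequences of edges around it that lead to one explicit node. By Lemma A.1, there are $O(|Z_D|)$ fans. Each is an interval at that node in the true skeleton, since anything between two of its edges would be attached at that node alone. The interior of a run serves as a core of a cycle, with two fans.

We preprocess all these fragments by Lemmas 5.3 and 5.4. Each skeleton of the piece takes part in $O(1)$ such structures and letters. Evaluating a letter directly costs $\tilde O(T)$ per dart, using Claim 2. The total is $\tilde O(t^6)$ per edge.

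#### Assembling the SPQR tree

Build a small graph on the explicit nodes of $\beta$. Keep the edges between explicit nodes, and replace each run by a path of length two. Replace each core by a triangle, with all three corners joined to all neighbors of the core. For now, replace each chain by edges between those of its end poles that it connects while avoiding the others.

These replacements preserve which pairs of explicit nodes separate which other explicit nodes. A chain is open exactly when its first pole pair separates the explicit nodes on its two sides. The decomposition trees of the small graph answer each such test in logarithmic time [6].

Next, split the graph at both ends of every open chain, inserting virtual edges. Replace each closed chain by its explicit nodes, edges and triangles. Compute the SPQR trees of the resulting parts.

No triangle node lies in a 2-cut, so each triangle lies with its neighbors in one triconnected skeleton. Substituting the core keeps that skeleton triconnected. Indeed, a 2-cut would consist of explicit nodes, and would already have been present. Substituting runs preserves cycles, and substituting combined edges preserves bonds.

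We now reattach the open chains and the pendant subtrees. This creates no adjacent cycles or adjacent bonds, for the following reasons:

- The neighbors of an open chain are unchanged.
- A pendant bond can acquire parallel edges only if both its poles are explicit, in which case it was expanded.
- The poles of a pendant cycle are joined by two internally disjoint paths outside it, so its virtual edge cannot lie in a cycle skeleton.

By uniqueness, we have obtained the SPQR tree of $\beta$ in compressed form. Every edge inside a core, a run or a combined edge has an explicit sibling that is at least as heavy, and so it is light.

#### Embedding the skeletons

Let $K$ be an active triconnected skeleton of $\beta$. Replace each core by a wheel with three consecutive rim nodes per fan, in the cyclic order of the fans. Join these three rim nodes to the explicit node of the fan.

An embedding of $K$ gives an embedding of this graph. The graph is also triconnected. Deleting two nodes of a wheel leaves it connected and adjacent to all its neighbors, and deleting two explicit nodes does not disconnect $K$.

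Its unique embedding therefore tells us the orientation of each fragment, and the order of fans and edges at each explicit node. Cycles need no such step. We thus obtain assembled skeletons.

Across both levels of trees, including the activated chain vertices, the sizes of the assembled skeletons sum to $\tilde O(B)$. Their numbers of darts sum to $O(n)$. Each needs $O(1)$ letters. Skeletons with at most $T$ darts are evaluated directly, and the others by Lemmas 5.3 and 5.4. The total time is $n^{o(1)}(n/t+Bt^7)$. ∎

## B Runtime analysis of DynCode

**Proof of Theorem 5.1.** Let $r=t^{16}$. By (T2), partition the edges into pieces of size $O(r)$ with $B=O(n/t^8)$ terminals in total. Preprocess them by Lemma 5.5, and evaluate all components directly. This takes time $\tilde O(nt^6)=\tilde O(n^{29/23})$, or $\tilde O(n)$ if there are no edges.

To perform an edit, first make the affected nodes terminals. An inserted edge becomes a new piece, and a deleted edge is removed from its piece. A change of edge label is a deletion followed by an insertion. A change of a terminal's label affects no preprocessed data. So an edit increases $B$ by $O(1)$, and requires us to preprocess $O(1)$ pieces again, in time $\tilde O(rt^6)=\tilde O(t^{22})$.

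We rebuild the partition after every $\lceil n/t^8\rceil$ edits. This keeps $B=O(n/t^8)$, at amortized cost $\tilde O(t^{14})$.

An edit affects at most two components. We evaluate them before and after the edit, and update the multiset polynomial of $z(G)$ in a balanced tree. By Lemma 5.5, the amortized time per edit is
$$n^{o(1)}\Big(t^{22}+\frac nt+\frac n{t^8}\,t^7\Big)=n^{22/23+o(1)}.$$

The constants in the sampling steps, and the prime $p$, can be chosen so that each failure probability is an arbitrarily small inverse polynomial. A union bound over all calls, and over all pairs of graphs in Lemma 5.2, completes the proof. ∎

**Proof of Corollary 5.6.** Two components are compared by their CutHash values. To test whether nodes $u$ and $v$ lie in one orbit, add a reserved mark to the label of $u$ and read $z$. Then move the mark to $v$, read $z$ again, and compare.

For the last statement, delete each edge in turn, read $z$, and restore the edge. For each node in turn, delete its edges, give it a reserved label, read $z$, and restore it. A planar graph has $O(n)$ edges, so this takes $O(n)$ edits in total. ∎
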